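# Correlated Price Fluctuation in Online Leasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Parking Permit Problem with $K$ lease types whose prices fluctuate within a factor $f$, the deterministic competitive ratio is $\Theta(fK)$. The known lower bound lets every lease type follow its own price curve. We ask what happens when prices move together, as affine functions of $n$ factors controlled by the adversary. In the worst case over durations, base prices and these functions, the deterministic ratio is $\Theta(K+f)$ for $n\le 2$ and $\Theta(K+fK^{(n-3)/(n-1)})$ for every fixed $n\ge4$. For $n=3$ it lies between $\Omega(K+f\log K)$ and $O(K+f\log^2K\log\log K)$. The randomized ratio against an oblivious adversary is $\Theta(\log K+f\min\{n,\log K\})$ for all $n$. These results rest on a combinatorial parameter that determines the deterministic ratio for any set of admissible price fluctuations, up to a factor $O(\log f\log\log f)$.

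**Keywords:** Online algorithms · Leasing · Parking permit problem · Factor models · Convex geometry

## 1 Introduction

A customer who leases a resource chooses from a price list: so much for a day, so much for a month, so much for a year. The entries of such a list change, but they rarely change independently. A new exchange rate rescales all of them, and a shift in demand tilts the list towards short or long contracts. For interest rates, it is customary to describe the whole list by three factors [10].

The basic model of online leasing is Meyerson's Parking Permit Problem [11], in which rainy days arrive online and must be covered by leases of $K$ types. Feldkord, Markarian and Meyer auf der Heide [8] let the price of each type fluctuate within a factor $f$ and showed that the deterministic competitive ratio rises from $\Theta(K)$ to $\Theta(fK)$. Their lower bound gives every type its own price curve. They also considered prices that keep fixed ratios to one another, but only together with a full weather forecast.

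This leaves open what correlation achieves by itself. Must the two sources of difficulty, $f$ and $K$, multiply when prices move together? If not, how many independent movements does it take to make them multiply?

**Our Contribution.** We restrict the daily vector of price multipliers to a set $M\subseteq[1,f]^K$, called a *market*. Within $M$, prices and weather are adversarial. All ratios are taken in the worst case over lease durations and base prices.

For arbitrary markets (Sect. 3), we define a parameter $\Lambda(M)$ in terms of price patterns that we call *ladders*. The deterministic ratio of $M$ is at least $\Lambda(M)$ and at most $O(\Lambda(M)\log f\log\log f)$.

We then study markets with $n$ *factors*, that is, markets of affine dimension at most $n$ (Sect. 4). For the worst such market we prove the following.

- With one or two factors, the deterministic ratio is $\Theta(K+f)$. This includes prices with fixed ratios, without any forecast.
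- With three factors, additivity fails. The ratio is $\Omega(K+f\log K)$ and $O(K+f\log^2K\log\log K)$. We do not close this gap.
- With any fixed number $n\ge 4$ of factors, the ratio is $\Theta(K+fK^{(n-3)/(n-1)})$. With $n\ge1+\log_2K$ factors, it is already $\Theta(fK)$.
- Against an oblivious adversary, the randomized ratio is $\Theta(\log K+f\min\{n,\log K\})$, with absolute constants. It is thus additive for every fixed $n$.

All upper bounds come from one algorithm, whose parameters depend only on $n$, $K$ and $f$. It does not need to know the market. All lower bounds hold even if the market and all future prices are known.

## 2 Related Work and Background

We first review earlier results and then define the model.

**Related Work.** For fixed prices, Meyerson [11] proved that the deterministic and randomized ratios are $\Theta(K)$ and $\Theta(\log K)$. Coester and Turoczy [5] sharpened these to exactly $K$ and to $\ln K+\ln\ln K+O(1)$. Leasing versions of infrastructure problems were studied by Anthony and Gupta [1] and by Nagarajan and Williamson [12], among others.

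Bienkowski [2] studied ski rental with a changing rental price. The work closest to ours is [8]. Besides the bound $\Theta(fK)$, it treats slowly changing prices and a stochastic model with two price levels, and it gives the bound $\Theta(f)$ for fixed price ratios with a full forecast. We know of no earlier bounds for correlated lease prices under unknown demands.

Several of our tools have precedents. The lower bounds build on Meyerson's nested instances and on the idea from [8] of offering a low price only on the first day of an interval. The algorithm is primal-dual in the sense of [4, 5], and it uses reservation prices as in online search [7]. Its rounding step is a variant of the lossless rounding in [5] that allows purchases on sunny days. Ladders resemble the eluder dimension [13]. To bound their height, we use a device of Dudley [6] and of Bronshtein and Ivanov [3] from the approximation of convex bodies.

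**Background.** There are $K\ge2$ lease types with durations $l_1\le\dots\le l_K$ and base prices $C_k>0$. A *market* is a nonempty set $M\subseteq[1,f]^K$, where $f\ge2$. On day $t$, the adversary reveals the weather and a vector $u(t)\in M$. A lease of type $k$ then costs
$$p_k(t)=C_k\,u_k(t)$$
and covers the days $t,\dots,t+l_k-1$. Leases may be bought on any day, and all rainy days must be covered. We do not assume the interval model of [8, 11].

An algorithm is $c$-competitive if its expected cost $\mathrm{ALG}$ is at most $c\cdot\mathrm{OPT}$ plus a constant on every input. Here $\mathrm{OPT}$ is the optimal cost given all prices and rainy days. We write $R_{\rm det}(M)$ and $R_{\rm rand}(M)$ for the best deterministic and randomized ratios, in the worst case over durations and base prices. Randomized algorithms face an oblivious adversary. Inside asymptotic notation, $\log x$ means $\max\{1,\log_2x\}$.

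## 3 Arbitrary Markets

A sale on a long lease hurts an online algorithm if it comes before the rain and is not repeated. However, if long leases are also cheap whenever short ones go on sale, the algorithm gets further chances. The following definition measures how many sales can be nested without such chances.

**Definition 1.** A *ladder* of height $h$ in $M$ consists of types $k_1<\dots<k_h$ and vectors $u^0,u^1,\dots,u^h\in M$. The *markup* of rung $b\in\{1,\dots,h\}$ is
$$\rho_b=\min_{0\le a<b}\frac{u^a_{k_b}}{u^b_{k_b}}.$$
Let $\Lambda(M)$ be the supremum of $\sum_b\rho_b$ over all ladders. Let $D(r)$ be the largest height of a ladder whose markups are all at least $r$, or $0$ if there is none.

Repeating a single vector shows that $D(1)=K$ and $\Lambda(M)\ge K$.

**The Calendar.** Both lower bounds use the same fixed price sequence. Take a ladder, numbers $c_1,\dots,c_h>0$ and an integer $N$. Call type $k_b$ *level $b$* and give it the base price $c_b/u^b_{k_b}$. Every other type receives the duration of a neighbouring level and $f$ times its base price. It is then never cheaper than that level and can be ignored.

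A *0-block* is one day with vector $u^0$. For $b\ge1$, a *$b$-block* consists of $d_b$ days of padding with vector $u^0$, followed by a *$b$-core*. The core consists of a *sale day* with vector $u^b$ and then $N$ consecutive $(b-1)$-blocks. Here $d_b$ is the length of the core, and it is also the duration of level $b$. The input consists of $T$ consecutive $h$-blocks, and only 0-blocks may be rainy. The construction has three properties.

- **(P1)** A lease of level at most $b$ that meets a $b$-core was bought within the same $b$-block.
- **(P2)** On the sale day of a $b$-block, level $b$ costs $c_b$ and covers exactly the core.
- **(P3)** On every other day of a $b$-block, level $b$ costs at least $\rho_bc_b$.

For large $N$, a strictly longer lease costs less per day at all times, so economy of scale is respected.

**Theorem 1** *(Lower Bound).* *Every market satisfies $R_{\rm det}(M)\ge\Lambda(M)$, even if prices are known in advance.*

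*Proof.* Fix a ladder and $\varepsilon>0$. Choose the $c_b$ so that $2\sum_{a<b}\rho_ac_a\le\varepsilon\rho_bc_b$ for all $b$. Every lease costs at least $p=\min_b c_b/f$. Choose $N$ with $\varepsilon Np\ge\sum_b\rho_bc_b$.

Make a 0-block rainy exactly when no lease bought on an earlier day covers it. Thus the algorithm covers every 0-block. Call a block or core *wet* if it contains a rainy day, and let $W_b$ be the number of wet $b$-blocks. By (P2), $\mathrm{OPT}\le c_bW_b$ for every $b\ge1$.

Let $A_b$ count the algorithm's leases of level $b$ that meet a wet $a$-core for some $1\le a\le b$. No lease contains a whole wet core, since it would have been bought before all rainy days of that core. By (P1)–(P3), each lease counted by $A_b$ therefore costs at least $\rho_bc_b$, so
$$\mathrm{ALG}\ge\sum_b\rho_bc_bA_b.$$
Moreover, a lease of level $b$ meets at most one $b$-core. For each $a<b$, it meets at most two wet $a$-cores, as each of them must contain its first or last day.

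Let $F_b$ count the wet $b$-cores that meet no lease of level at least $b$. Clearly $F_1=0$. For $b\ge2$, (P1) shows that each of the $N$ sub-blocks of such a core contains a purchase. Hence $\mathrm{ALG}\ge NpF_b$. Since $W_b\le A_b+2\sum_{a>b}A_a+F_b$, we obtain
$$\Big(\sum_b\rho_b\Big)\mathrm{OPT}\le\sum_b\rho_bc_bW_b\le(1+\varepsilon)\sum_b\rho_bc_bA_b+\varepsilon\,\mathrm{ALG}\le(1+2\varepsilon)\,\mathrm{ALG}.$$
Every $h$-block contains a purchase, so $\mathrm{ALG}\to\infty$ as $T\to\infty$, and an additive constant does not help. □

**Theorem 2** *(Lower Bound).* *If $r\ge1$ and $D(r)\ge1$, then $R_{\rm rand}(M)=\Omega(r\log D(r))$, even if prices are known in advance.*

*Proof.* Take a ladder of height $h=D(r)$ with all markups at least $r$, and set $c_b=2^b$. We choose the weather at random.

Each $h$-block is *active* independently with probability $1/r$. An active $b$-block with $b\ge1$ scans its sub-blocks in order and activates each with probability $1/r$. After each active sub-block, it stops scanning with probability $1/2$. All other blocks are inactive, and the active 0-blocks are rainy. We toss the activation coin of a block just after its sale day, or at the start of the day for a 0-block. Stopping coins are tossed at the ends of sub-blocks.

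The number of active sub-blocks of an active block is stochastically dominated by a variable $G$ with $\Pr[G=i]=2^{-i}$ for $i\ge1$. Its mean tends to $\mathbb E G=2$ as $N\to\infty$. So an active $b$-block has at most $2^b$ rainy days in expectation. For large $N$, the total number $X$ of rainy days satisfies $\mathbb EX\ge T2^{h-1}/r$.

*The online cost.* Condition on all coins tossed up to a day $t$ of a $b$-block, including those of the algorithm. We claim that the expected number of rainy days from $t$ to the end of the block is at most $2^{b+1}-1$. This is clear for $b=0$. If $t$ is not later than the sale day, the expectation is at most $2^b/r$. Otherwise the current sub-block contributes at most $2^b-1$ by induction, and later sub-blocks contribute at most $2\cdot2^{b-1}$. This proves the claim.

By (P1), a lease of level $b$ covers rainy days only in the $b$-block in which it is bought. On the sale day it costs $2^b$, and on other days it costs at least $r2^b$. In both cases, its price is at least $r/2$ times the conditional expectation of the number of rainy days it covers. Summing over all purchases gives
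$$\mathbb E\,\mathrm{ALG}\ge \tfrac r2\,\mathbb EX\ge T2^h/4.$$

*The offline cost.* In an active $b$-block, buy level $b$ on the sale day. For $b\ge2$, serve the active sub-blocks recursively instead if that is cheaper. Let $2^b\alpha_b$ be the expected cost, so $\alpha_1=1$. By Jensen's inequality,
$$\alpha_b\le\mathbb E\min\{1,G\alpha_{b-1}/2\}\le\alpha_{b-1}-\Pr[G\ge4/\alpha_{b-1}]\le\alpha_{b-1}-2^{-4/\alpha_{b-1}}.$$
The $\alpha_b$ decrease, so $(h-1)2^{-4/\alpha_h}\le1$. Together with $\alpha_h\le1$, this gives $\alpha_h=O(1/\log h)$. As $\mathbb E\,\mathrm{OPT}\le T2^h\alpha_h/r$, letting $T\to\infty$ shows that the ratio is at least $r/(4\alpha_h)$. □

We now turn to upper bounds. Our algorithm does not buy a lease as soon as it becomes worthwhile. It waits for a good price and raises its reservation price as it waits. If many purchases are kept waiting at once, the prices they have refused form a ladder.

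**Algorithm.** Let $m=\lfloor\log_4f\rfloor+1$, so that $4^{m-1}\le f<4^m$. The parameters are positive numbers $w_0,\dots,w_{m-1}$ with $\sum_j1/w_j<1$ and integers $q_0\ge\dots\ge q_{m-1}\ge0$. Put
$$q_{-1}=q_0,\qquad \tau_j=w_j(q_{j-1}+1),\qquad g_j=\lceil2+\log_2\tau_j\rceil.$$

The algorithm buys fractions of leases, which we round later. It maintains a *clock*, initially $0$. On a rainy day, the clock advances continuously as long as the fractions covering that day sum to less than $1$. At all other times it stands still. All events that are due are processed before the clock moves on or the day ends.

1. *Offers.* At the start of day $s$, each type $k$ produces an offer of *scale* $i=\lfloor\log_2p_k(s)\rfloor$. Its *release time* is the least multiple of $2^i$ strictly greater than the current clock value.

2. *Tasks.* When the clock reaches a value $z$, do the following for each scale $i$ that has offers with release time $z$. Select one of these offers with the largest type, say type $k$ from day $s$. Create a *task* with type $k$, scale $i$, *reference day* $s$, *reference price* $p=p_k(s)$, *window* $[z,z+2^i)$ and *holding* $x=0$.

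3. *Rounds.* A task works in rounds, each starting in stage $0$. Stage $j<m$ lasts $2^i/\tau_j$ clock units and is followed by stage $j+1$. As soon as the task is in a stage $j\ge1$ and the current price of its type is at most $4^jp$, it buys the fraction that raises its holding to
$$\min\{1,\max\{2x,2^{-q_{j-1}}\}\}.$$
If the holding is now $1$, the task is *complete* and is removed. Otherwise it starts a new round. Prices are checked on entering a stage and at the start of every day, including sunny days.

4. *Removals.* A task of type $k$ created on day $t$ *expires* and is removed before day $t+l_k$ begins. A task is also removed as soon as it is *dominated*, meaning that another live task has a smaller scale and at least the same type.

A task that enters stage $m$ buys immediately, since $f<4^m$. If all $q_j$ are zero, only whole leases are bought.

**Lemma 1.** *Every task is removed before the clock leaves its window.*

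*Proof.* A purchase in stage $j+1$ or later leaves a holding of at least $2^{-q_j}$. It also at least doubles the holding or completes the task. So $q_j+1$ such purchases complete the task, and stage $j+1$ is entered in at most $q_j+1$ rounds. Likewise, there are at most $q_0+1$ rounds in total. The task therefore lives for at most
$$\sum_{j<m}(q_{j-1}+1)\frac{2^i}{\tau_j}=2^i\sum_{j<m}\frac1{w_j}<2^i$$
clock units. □

It follows that live tasks have distinct scales and, being dyadic, their windows are nested. While the clock moves, no task is dominated, so types increase strictly with scale. In particular, at most $K$ tasks are then live.

**Lemma 2.** *Every rainy day is covered fractionally, and the final clock value is at most $2\,\mathrm{OPT}$.*

*Proof.* Fix a day $s$ and a type $k$, and let the corresponding offer have scale $i$ and release time $z$. We claim that the clock does not reach $z+2^i$ before day $s+l_k$.

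Suppose it does. The task of scale $i$ created at $z$ has type at least $k$. If it is removed by domination, pass to the task that dominates it, and repeat. Scales decrease, so we arrive at a task $J$ that is not removed by domination. It has type at least $k$, and its window lies in $[z,z+2^i)$. Hence it was created on day $s$ or later and cannot expire before day $s+l_k$.

By Lemma 1, $J$ is completed at a clock value below $z+2^i$. Its purchases then fully cover all remaining days up to $s+l_k-1$. The clock stands still on those days, a contradiction.

At the start of day $s$, the clock is at least $z-2^i$. So it advances by less than $2^{i+1}\le2p_k(s)$ during the days $s,\dots,s+l_k-1$. In particular, it stops on every rainy day, after finitely many events, which means that the day is covered. Summing the bound over the leases of an optimal solution proves the second assertion. □

Call a task *$j$-late* if it is in the second half of stage $j<m$. The next lemma is where the market enters the analysis.

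**Lemma 3.** *At a moment when the clock moves, let $I_1,\dots,I_h$ be live tasks with scales $i_1<\dots<i_h$. Suppose that each $I_b$ is $j_b$-late with $j_b\ge1$, and that $i_b-i_{b-1}\ge g_{j_b}$ for $b\ge2$. Then $M$ has a ladder of height $h$ with $\rho_b\ge4^{j_b}$ for all $b$.*

*Proof.* Let $k_b$ be the type of $I_b$, so $k_1<\dots<k_h$. Let $u^b$ be the vector of its reference day, let $u^0$ be today's vector, and let $y$ be the clock value.

Consider $1\le a<b$. Task $I_b$ entered its current stage at a clock value of at most
$$y-2^{i_b-1}/\tau_{j_b}\le y-2^{i_a+1}.$$
If the window of $I_a$ starts at $z$, then its reference day began at a clock value of at least $z-2^{i_a}>y-2^{i_a+1}$. So $I_b$ was already in its current stage on that day and refused the price. Every $I_b$ has also refused today's price. Therefore $u^a_{k_b}>4^{j_b}u^b_{k_b}$ for all $0\le a<b$. □

Splitting the $j$-late tasks by their scale modulo $g_j$ shows that, while the clock moves, their number is at most
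$$H_j=\min\{K,\;g_jD(4^j)\}.$$
For $j=0$ this holds because $D(1)=K$.

**Lemma 4.** *The fractional purchases can be rounded online without increasing the expected cost.*

*Proof.* For every $\theta\in[0,1)$, maintain an integral solution and record the last day that it covers. When a fraction $x$ of a lease is bought, add that lease to the solutions in a set of measure $x$ whose last covered days are earliest. We can take this set to be a finite union of half-open intervals.

Consider a day $t$ that is today or later, and let $\phi$ be the measure of solutions covering it. These are exactly the solutions whose last covered day is at least $t$. If the new lease covers $t$, then $\phi$ becomes $\min\{1,\phi+x\}$. Otherwise $\phi$ is unchanged. Hence all solutions cover every rainy day. Following a uniformly random $\theta$ costs the fractional amount in expectation. □

**Theorem 3** *(Upper Bound).* *In every market, the rounded algorithm has competitive ratio at most*
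$$32\sum_{j<m}4^j\tau_j\,(1+2^{-q_j}H_j).\tag{1}$$
*If all $q_j$ are zero, the algorithm is deterministic and has competitive ratio at most*
$$32\sum_{j<m}4^jw_jH_j.\tag{2}$$

*Proof.* Suppose a task of scale $i$ and holding $x$ buys in stage $j+1$. It pays at most $4^{j+1}2^{i+1}(x+2^{-q_j})$. Spread this amount over the second half of stage $j$ of the same round. That period lasts $2^{i-1}/\tau_j$ clock units, and the holding was $x$ throughout. So a $j$-late task is charged at a rate of at most
$$16\cdot4^j\tau_j\,(x+2^{-q_j})\tag{3}$$
per clock unit.

Because of the expiry rule, the holdings of all live tasks cover the current day. They therefore sum to less than $1$ while the clock moves. At most $H_j$ tasks are $j$-late, so the total rate is at most $16\sum_j4^j\tau_j(1+2^{-q_j}H_j)$. Lemmas 2 and 4 now give (1). If all $q_j$ are zero, then $\tau_j=w_j$ and every live task has holding $0$, which gives (2). □

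**Corollary 1.** *Every market satisfies $\Lambda(M)\le R_{\rm det}(M)=O(\Lambda(M)\log f\log\log f)$.*

*Proof.* The lower bound is Theorem 1. For the upper bound, take $q_j=0$ and $w_j=m+1$. All $g_j$ then equal some $g=O(\log m)$. Split the tasks that are $j$-late for some $j\ge1$ by their scale modulo $g$. By Lemma 3, their values $4^j$ sum to at most $\Lambda(M)$ in each class. At most $K\le\Lambda(M)$ tasks are $0$-late. By (3), the total rate is at most $16(m+1)(g+1)\Lambda(M)$, and Lemma 2 completes the proof. □

## 4 The Factor Model

A market has *$n$ factors* if it lies in an affine subspace of dimension at most $n$, where $n\ge1$. Equivalently, each multiplier is a fixed affine function of a point in $\mathbb R^n$ that the adversary chooses every day. Prices with fixed ratios form the one-factor market
$$M_1=\{(x,\dots,x):1\le x\le f\}.$$
The unrestricted market $[1,f]^K$ has $K$ factors.

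**Theorem 4** *(Lower Bound).* *We have $R_{\rm det}(M_1)\ge K+f-1$ and $R_{\rm rand}(M_1)=\Omega(\log K+f)$. For each $n\ge2$, there is a market $M_n$ with $n$ factors such that*
$$R_{\rm det}(M_n)\ge K+\frac{f-1}4\sum_{k=1}^Kk^{-2/(n-1)},\qquad R_{\rm rand}(M_n)=\Omega(\log K+f\min\{n,\log K\}).$$

*Proof.* Every market has $R_{\rm rand}=\Omega(\log K)$, by Theorem 2 with $r=1$. In $M_1$, take $u^0=(f,\dots,f)$ and $u^1=\dots=u^K=(1,\dots,1)$. The markups are $f,1,\dots,1$, and Theorems 1 and 2 apply.

For $n\ge2$, choose unit vectors $v_0,\dots,v_K\in\mathbb R^n$ successively, each as far as possible from the set of its predecessors. Let $\varepsilon_k$ be this distance for $v_k$. The $k$ balls of radius $\varepsilon_k$ around $v_0,\dots,v_{k-1}$ cover the unit sphere. Their projections onto a hyperplane cover a unit ball of dimension $n-1$, so $\varepsilon_k\ge k^{-1/(n-1)}$.

Let $M_n=\{u(x):\|x\|\le1\}$, where
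$$u_k(x)=1+\tfrac{f-1}2\big(1-\langle v_k,x\rangle\big).$$
Then $u_k(v_a)=1+\frac{f-1}4\|v_a-v_k\|^2$. The vectors $u(v_0),\dots,u(v_K)$ thus form a ladder on all $K$ types with
$$\rho_k\ge1+\tfrac{f-1}4\,k^{-2/(n-1)}.$$
Theorem 1 gives the deterministic bound. The first $\min\{K,2^{n-1}\}$ markups are at least $1+(f-1)/16$, so Theorem 2 gives the randomized bound. □

For matching upper bounds, we must show that no market with $n$ factors has much higher ladders than $M_n$. Comparing volumes gives the exponent $n$, which suffices for randomized algorithms. The exponent $(n-1)/2$ uses the positivity of prices, which forces a deep discount to occur near the boundary of the convex hull of the market.

**Lemma 5.** *Let $M$ have $n$ factors, and let $4\le r\le f$. Then*

*(a) $D(r)\le(5f/r)^n$, and*

*(b) $D(r)=O_n\big((f/r)^{(n-1)/2}\big)$ if $n\ge2$.*

*Proof.* Consider a ladder of height $h\ge1$ with all markups at least $r$.

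(a) Its vectors have pairwise $\ell_\infty$-distances at least $r-1\ge r/2$. Within their affine hull, the open $\ell_\infty$-balls of radius $r/4$ around them are disjoint and lie in a ball of radius $f+r/4$. Comparing volumes gives $h\le(1+4f/r)^n\le(5f/r)^n$.

(b) Take the convex hull of the ladder, and add dummy factors if its dimension is below $n$. We obtain a full-dimensional polytope $P\subset\mathbb R^n$, points $x_0,\dots,x_h\in P$, and affine functions $\ell_b:P\to[1,f]$ with $u^a_{k_b}=\ell_b(x_a)$. By John's theorem [9], we may assume after an affine change of coordinates that $B\subseteq P\subseteq nB$, where $B$ is the Euclidean unit ball.

Write the gradient of $\ell_b$ as $-\gamma_b\nu_b$, with $\gamma_b>0$ and $\|\nu_b\|=1$. Since $B\subseteq P$, we have $\gamma_b\le f$. Hence $\delta_b=\ell_b(x_b)/\gamma_b\ge1/f$. The identity $\langle\nu_b,x_b-x\rangle=(\ell_b(x)-\ell_b(x_b))/\gamma_b$ yields
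$$\langle\nu_b,x_b-x\rangle\ge-\delta_b\ \ \text{for } x\in P,\qquad\langle\nu_b,x_b-x_a\rangle\ge(r-1)\delta_b\ \ \text{for } a<b.\tag{4}$$
Taking $a=0$ shows that $(r-1)\delta_b\le2n$, and so $r\delta_b\le3n$.

Group the rungs into classes $\delta\le\delta_b<2\delta$, where $\delta=2^s/f$ for $s=0,1,\dots$. Fix a nonempty class, and put $\sigma=\sqrt{r\delta}\le\sqrt{3n}$ and $z_b=x_b+\nu_b$. For rungs $a<b$ of this class, (4) gives
$$\|z_b-z_a\|^2\ge4\langle\nu_b-\nu_a,\,x_b-x_a\rangle\ge4(r-3)\delta\ge\sigma^2.$$
By (4) again, the distance from $z_b$ to $P$ lies between $1-2\delta$ and $1$. Also $2\delta\le\sigma^2/2\le\sqrt n\,\sigma$. So the open balls of radius $\sigma/2$ around the $z_b$ are disjoint and lie in the shell
$$S=\{z:|\mathrm{dist}(z,P)-1|\le\beta\},\qquad\beta=2\sqrt n\,\sigma\le4n.$$

The volume of $S$ is $O_n(\beta)$. For $\beta\ge1/2$, this holds because $S\subseteq(5n+1)B$. For $\beta<1/2$, put $Q=P+(1-\beta)B$. Since $B\subseteq Q\subseteq(n+1)B$, we have $Q+2\beta B\subseteq(1+2\beta)Q$, and hence
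$$\mathrm{vol}\,S\le\big((1+2\beta)^n-1\big)\mathrm{vol}\,Q=O_n(\beta).$$

The class therefore has $O_n(\sigma^{1-n})=O_n\big((f/(r2^s))^{(n-1)/2}\big)$ rungs. Summing over $s$ proves (b). □

It remains to choose the parameters of the algorithm. The stages in which many tasks can wait at a high markup must be the long ones. We will use the numbers $e_j=\min\{j+1,m-j\}$, which satisfy $\sum_j1/(4e_j^2)\le\pi^2/12<1$.

**Theorem 5** *(Upper Bound).* *Every market satisfies $R_{\rm det}(M)=O(fK)$. If $M$ has $n$ factors, then*
$$R_{\rm det}(M)=\begin{cases}O(K+f)&n\le2,\\ O(K+f\log^2K\log\log K)&n=3,\\ O_n\big(K+fK^{(n-3)/(n-1)}\big)&n\ge4.\end{cases}$$

*Proof.* Set all $q_j$ to zero. With $w_j=4e_j^2$ and $H_j\le K$, the bound (2) is $O(K\sum_j4^j(m-j)^2)=O(fK)$. For the other claims, we use (2) in the form
$$O\Big(\sum_{j<m}4^jD(4^j)\,w_j\log w_j\Big).$$

*Case $n\le2$.* Take $w_j=4e_j^2$. The term $j=0$ is $O(K)$. For $j\ge1$, Lemma 5(b) with $n=2$ gives $4^jD(4^j)=O(2^j\sqrt f)=O(f2^{-(m-j)})$. Since $w_j\le4(m-j)^2$, these terms sum to $O(f)$.

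*Case $n=3$.* Let $L=\lceil\log_4K\rceil$. Take $w_0=4$, take $w_j=4(m-L-j)^2$ for $1\le j<m-L$, and take $w_j=4L$ for the at most $L$ remaining indices. The reciprocals sum to at most $\frac14+\frac{\pi^2}{24}+\frac14<1$.

The term $j=0$ is $O(K)$. For $1\le j<m-L$, we have $4^jD(4^j)\le4^{j+L}\le4f\cdot4^{-(m-L-j)}$, so these terms sum to $O(f)$. For the remaining indices, Lemma 5(b) gives $4^jD(4^j)=O(f)$, so they contribute $O(fL^2\log L)$.

*Case $n\ge4$.* Let $j^*\ge0$ be the least integer with $4^{j^*}\ge fK^{-2/(n-1)}$. Take $w_j=4(1+|j-j^*|)^2$, whose reciprocals sum to less than $1$. For $j\le j^*$, use $D(4^j)\le K$. For $j>j^*$, Lemma 5(b) and $(n-1)/2\ge3/2$ give $D(4^j)=O_n(K8^{-(j-j^*)})$. In both cases,
$$4^jD(4^j)=O_n\big(K4^{j^*}2^{-|j-j^*|}\big).$$
The sum is therefore $O_n(K4^{j^*})$, and $4^{j^*}\le\max\{1,4fK^{-2/(n-1)}\}$. □

**Theorem 6** *(Upper Bound).* *Every market with $n$ factors satisfies $R_{\rm rand}(M)=O(\log K+f\min\{n,\log K\})$, with an absolute constant.*

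*Proof.* Take $w_j=4e_j^2$. If all $q_j$ equal $\lceil\log_2K\rceil$, then $2^{-q_j}H_j\le1$, and (1) is $O(f\log K)$.

To obtain $O(\log K+fn)$, take
$$q_j=\lceil8^{-j}\log_2K\rceil+10n(m-j).$$
These integers decrease and satisfy $q_{j-1}\le8q_j$ and $e_j\le q_j$. Hence $\tau_j\le36e_j^2q_j$ and $g_j=O(q_j)$. For $j\ge1$, Lemma 5(a) gives
$$D(4^j)\le(5\cdot4^{m-j})^n\le2^{5n(m-j)}\le2^{q_j/2},$$
so $2^{-q_j}H_j=O(1)$. The same holds for $j=0$, because $2^{q_0}\ge K$. Thus (1) is
$$O\Big(\sum_{j<m}4^je_j^2q_j\Big)=O\Big(\log K\sum_{j<m}\frac{(j+1)^2}{2^j}+n\sum_{j<m}4^j(m-j)^3\Big)=O(\log K+fn).\qquad\square$$

Applying Theorems 4–6 to $M_1$ settles the fixed-ratio model of [8] when the forecast is removed.

**Corollary 2.** *If lease prices keep fixed ratios and fluctuate within a factor $f$, the deterministic ratio is $\Theta(K+f)$ and the randomized ratio is $\Theta(\log K+f)$.*

## 5 Concluding Remarks and Future Work

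The table collects the bounds of Theorems 4–6 for the worst market with $n$ factors. Only the constants in the third row depend on $n$.

| Factors | Deterministic | Randomized |
|---|---|---|
| $n\le2$ | $\Theta(K+f)$ | $\Theta(\log K+f)$ |
| $n=3$ | $\Omega(K+f\log K)$, $O(K+f\log^2K\log\log K)$ | $\Theta(\log K+f)$ |
| fixed $n\ge4$ | $\Theta(K+fK^{(n-3)/(n-1)})$ | $\Theta(\log K+f)$ |
| $n\ge1+\log_2K$ | $\Theta(fK)$ | $\Theta(f\log K)$ |

The product $fK$ thus depends on the freedom of prices to move against one another. Two factors do not provide enough of it, while logarithmically many are as harmful as no correlation at all. With a fixed number of factors, the dependence on $f$ stays additive for randomized algorithms, but for deterministic ones only up to $n=2$.

The exact order for three factors remains open. This is the dimension in which all markups between $f/K$ and $f$ can contribute equally, so that no single stage of the algorithm dominates its cost. A related question is how much of the factor $\log f\log\log f$ in Corollary 1 is necessary. Finally, one may ask whether a few common factors help in the same way when several resources are leased, as in Facility Leasing.
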